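# One-Pass Samples of Optimal Size for Sentiment Restoration in Twitter

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of Tweets restores sentiment if every noun of frequency at least $\theta$ has the same sentiment distribution in the sample as in the full collection, up to an error $\lambda$. For Tweets with at most $L$ nouns, Palguna et al. showed that $O(\ln(L/(\theta h))/(\theta\lambda^2))$ uniform draws achieve this with probability $1-h$. We give a one-pass sampler that achieves it with certainty using

$$K=O\!\left(\frac{\ln(1+\lambda\sqrt L)}{\theta\lambda^2}\right)$$

Tweets. The sampler reads the nouns and the sentiment of each Tweet. It stores $O(K)$ Tweets and $O(KL)$ counters, whatever the length of the stream, and it selects all Tweets with equal probability. For $\theta\le1/2$ we prove that this sample size is optimal in the worst case up to a constant factor, even among methods that hold the whole collection. Each arrival is processed in polynomial time in the real-arithmetic model. Extracting the final unweighted sample takes polynomial time when $\lambda\le1/\sqrt L$, and time exponential in $K$ otherwise. The constants are large, so the gain is in the order of growth.

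## 1 Introduction

Opinion mining on Twitter often works with a sample in place of the full stream. Such a sample should report correctly how people feel about each widely discussed subject. [Palguna *et al.*, 2015] formalized this requirement as sentiment restoration. Their main theorem states that uniform sampling with replacement restores the sentiment distributions of all $\theta$-frequent nouns to within $\lambda$, with probability at least $1-h$, once

$$K\ \ge\ \frac{\ln(h\theta/(6L))}{\ln(1-\theta+\theta e^{-\lambda^2/3})}=\Theta\!\left(\frac{\ln(L/(\theta h))}{\theta\lambda^2}\right).\tag{1}$$

Uniform sampling is attractive because it runs in one pass, needs memory only for the sample, and treats all Tweets equally. We ask how small the sample can be if these properties are kept, up to a constant factor in memory, but the choices may depend on the contents of the Tweets.

Our contributions are the following.

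a) We give a one-pass sampler that never fails to restore sentiment once $K\ge C\ln(1+\lambda\sqrt L)/(\theta\lambda^2)$, for an absolute constant $C$ (Theorem 2). It also separates frequent nouns from infrequent ones. The factors $\ln(1/\theta)$ and $\ln(1/h)$ in (1) disappear. For $\lambda\le1/\sqrt L$ the size is $O(\sqrt L/(\theta\lambda))$, which is linear in $1/\lambda$.

b) For all $L$, all $\lambda\le1$ and all $\theta\le1/2$, we construct a collection in which every restoring sample has at least this order of size (Theorem 3). So working in one pass costs only a constant factor in the worst case.

c) We show that (1) has the right order for uniform sampling when $\theta\le1/2$, $\lambda\le1/16$ and $h\le1/100$ (Theorem 4). The improvement therefore requires a different algorithm.

The main difficulty is that a sampler with bounded memory must discard Tweets indefinitely, and the resulting errors must not accumulate. We compare the error of each noun with the sum of the squared weights of the stored Tweets that contain it. This yields a potential that new arrivals cannot increase. We then show that whenever too many Tweets are stored, one can be removed without increasing the potential.

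Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the sampler, Section 5 gives the results on sentiment, and Section 6 compares the bounds. The longer proofs are in the Appendix.

## 2 Related Work

The bound (1) builds on the analysis of frequent itemset sampling in [Chakaravarthy *et al.*, 2009]. Bounds based on the VC dimension appear in [Li *et al.*, 2001] and [Riondato and Upfal, 2012]. All of these concern independent uniform draws, so Theorem 4 limits what they can give for our problem.

Smaller samples come from discrepancy theory [Beck and Fiala, 1981; Spencer, 1985], which was applied to transaction data in [Brönnimann *et al.*, 2003]. The Komlós and Beck–Fiala conjectures were recently proved in [Guo *et al.*, 2026a]. There is an elementary proof [Karingula and Lovett, 2026] and a polynomial-time algorithm [Guo *et al.*, 2026b]. From these results, or directly from Theorem 1.6 of [Ercan, 2026], one obtains restoring samples of size $O(\sqrt L/(\theta\lambda))$ when the whole collection is available. This is the closest earlier bound. We match it in one pass with $O(K)$ stored Tweets, and improve its order when $\lambda\sqrt L$ is large.

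The usual way to run a discrepancy method on a stream is merge-and-reduce, which gives deterministic guarantees with memory that grows with the stream length [Bagchi *et al.*, 2007]. Randomized methods reduce this overhead for other coreset problems [Wang *et al.*, 2026]. Reservoir sampling [Chao, 1982; Vitter, 1985] has no such overhead, and versions adapted to the structure of the data are studied in [Cohen *et al.*, 2011]. The cube method [Deville and Tillé, 2004; Chauvet and Tillé, 2006] balances a fixed list of variables using a buffer that grows with the list. In our setting the vocabulary is unbounded, and the frequent nouns change with time.

Several ingredients are borrowed:

- The mean-preserving random move is that of the cube method.
- Freezing a few dangerous constraints goes back to [Beck and Fiala, 1981]. Moving along directions of negative curvature of a potential follows [Bansal *et al.*, 2022; Guo *et al.*, 2026b].
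- Counters are pruned as in [Misra and Gries, 1982].
- The final rounding uses the binary expansion argument of [Lovász *et al.*, 1986]. Its signing step applies a lemma of [Karingula and Lovett, 2026] together with the Fisher information method of [Smirnov and Vershynin, 2026; Smirnov, 2026].
- Our lower bound uses random set systems in the manner of [Klein and Young, 2015].

To our knowledge, the streaming invariant, the one-pass guarantee, and the determination of the optimal sample size are new.

## 3 Problem Formulation

Tweets arrive one at a time, and the universe $T$ consists of the first $N$ of them. The sampler does not know $N$ or the vocabulary in advance. Each Tweet has at most $L\ge1$ nouns and one sentiment. As in [Palguna *et al.*, 2015], tagging and sentiment classification are taken to be exact. Our upper bounds allow any number of sentiment classes, and our lower bounds use two.

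A *feature* is a noun $w$ or a noun–sentiment pair $(w,\sigma)$. The sampler gives a dummy noun to any Tweet that has none, so each Tweet has between $1$ and $2L$ features. For a feature $r$ and a sample $S$ of size $K$, let $K_r$ and $K_r^S$ count the Tweets with feature $r$ in $T$ and in $S$. We write

$$f_r=\frac{K_r}{N},\qquad f_r^S=\frac{K_r^S}{K},\qquad f_{\sigma|w}=\frac{K_{(w,\sigma)}}{K_w},\qquad f^S_{\sigma|w}=\frac{K^S_{(w,\sigma)}}{K^S_w}.$$

Let $\theta,\lambda\in(0,1]$. A noun $w$ is *$\theta$-frequent* if $f_w\ge\theta$. The sample *restores sentiment* if every $\theta$-frequent noun $w$ occurs in $S$ and satisfies $|f^S_{\sigma|w}-f_{\sigma|w}|\le\lambda$ for all $\sigma$. In the lower bounds, samples may contain repeated Tweets.

Three quantities are used throughout:

$$\kappa=\frac{\ln(1+\lambda\sqrt L)}{\lambda^2},\qquad \Lambda=1+\ln(1+4L),\qquad b(x)=\sqrt{x\ln(1+4L/x)},$$

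with $b(0)=0$. The function $b$ is nondecreasing and at most $2\sqrt L$. It also satisfies

$$b(ax)\le\sqrt a\,b(x)\ \ (a\ge1),\qquad 1\le b(x)\le\sqrt{\Lambda x}\ \ (x\ge1),\qquad b(x)^2\ge(\ln2)\min\{x,4L\}.\tag{2}$$

Running times count unit-cost operations on real numbers, including $\exp$, $\ln$ and random draws.

## 4 Sampling for $\theta$-frequent Nouns

The sampler takes only $K$ and $L$ as parameters. After $t\ge K$ arrivals, its state consists of $t$, a set $R$ of stored Tweets, weights $y\in[0,1]^R$ with sum $K$, and integer counters $n_r\ge0$. Only the nonzero counters are stored. A weight is *fractional* if it lies in $(0,1)$.

Let $R_r$ be the set of stored Tweets with feature $r$, and put $c=200$. Define

$$s_r=\sum_{i\in R_r}y_i,\qquad \Delta_r=s_r-\frac{Kn_r}{t},\qquad v_r=c\Lambda+\sum_{i\in R_r}y_i^2,$$

$$g_r=v_r\left(\exp\frac{\Delta_r^2}{c\,v_r}-1\right),\qquad \Phi=\sum_r g_r-2L\|y\|_2^2 .$$

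Only finitely many $g_r$ are nonzero. The sampler maintains the invariant

$$\Phi\le0\qquad\text{and}\qquad g_r\le4L\ \text{ for every feature } r.\tag{3}$$

The following lemma provides the room to discard Tweets.

**Lemma 1.** *Suppose that (3) holds and at least $4K+6$ weights are fractional. In time polynomial in the size of the state, one can find a vector $z$, supported on the fractional weights, with*

$$\|z\|_1=1,\qquad \textstyle\sum_i z_i=0,\qquad \langle y,z\rangle=0,$$

*such that (3) holds for $y+\tau z$ whenever $|\tau|\le1$ and $y+\tau z\in[0,1]^R$.*

*Proof.* See Appendix 8.1. □

The first $K$ Tweets are stored with weight $1$, and their features are counted exactly. Each later Tweet is processed in three steps.

1. **Insert.** Multiply all weights by $t/(t+1)$. Store the new Tweet with weight $K/(t+1)$, add $1$ to the counters of its features, and increase $t$ by $1$.
2. **Reduce.** While at least $4K+6$ weights are fractional, take $z$ from Lemma 1. Let $\tau_+,\tau_-\in(0,1]$ be maximal such that $y+\tau_+z$ and $y-\tau_-z$ lie in $[0,1]^R$. Move to the first point with probability $\tau_-/(\tau_++\tau_-)$, and to the second otherwise. Delete Tweets of weight $0$.
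3. **Prune.** Call a feature an *orphan* if its counter is positive and no stored Tweet has it. While there are more than $2LK$ orphans, subtract the smallest orphan counter from all orphan counters.

**Lemma 2.** *The sampler holds at most $5K+6$ Tweets and $12L(K+1)$ counters, and processes each arrival in time polynomial in $K$ and $L$. After $N\ge K$ arrivals, for every outcome of its random choices and every feature $r$,*

$$|s_r-Kf_r|\le1+200\,b(s_r+\Lambda).\tag{4}$$

*For a fixed stream, each of the $N$ Tweets has expected weight $K/N$, where a deleted Tweet has weight $0$.*

*Proof.* See Appendix 8.2. □

To obtain an ordinary sample, we round a copy of the weights to $0$ and $1$. The rounding uses the next lemma.

**Lemma 3.** *Let $A$ be a matrix with entries in $\{0,\pm1\}$ and at most $4L$ nonzero entries per column. Let $d_r$ be the number of nonzero entries in row $r$. Then some sign vector $\chi$ satisfies $|(A\chi)_r|\le60\,b(d_r)$ for all $r$.*

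*Proof.* See Appendix 8.3. □

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. After any number $N\ge K$ of arrivals, one can extract from the state a set $S$ of exactly $K$ distinct Tweets such that, for every outcome of the random choices and every feature $r$,*

$$|K_r^S-Kf_r|\le C_0\,b(Kf_r+\Lambda).$$

*For a fixed stream, every Tweet belongs to $S$ with probability $K/N$. Extraction takes time $2^{O(K)}\mathrm{poly}(L)$. It takes polynomial time if the right-hand side is replaced by $C_0\sqrt L$.*

*Proof.* See Appendix 8.4. □

**Corollary 1.** *There is an absolute constant $C$ such that, if $K\ge C\kappa/\theta$, then the sample always satisfies*

$$|f_r^S-f_r|\le\frac\lambda3\max\{f_r,\theta\}\qquad\text{for every feature } r.$$

*For $\lambda\le1/\sqrt L$ this also holds with the polynomial-time extraction.*

*Proof.* Concavity of the logarithm gives $\kappa\ge\ln(1+\sqrt L)$. Since $(1+\sqrt L)^4\ge16L\ge e(1+4L)$, we have $\Lambda\le4\kappa$.

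Put $x=\lambda\sqrt L$. From $\ln(1+x)\ge x/(1+x)$ we get
$$1+4L/\kappa\le1+4x(1+x)\le(1+x)^4,$$
and hence $b(\kappa)\le2\lambda\kappa$.

Let $\mu=K\max\{f_r,\theta\}$, so that $\mu\ge C\kappa$. For $C\ge4$, (2) gives

$$b(Kf_r+\Lambda)\le b(2\mu)\le\sqrt{2\mu/\kappa}\;b(\kappa)\le\lambda\mu\sqrt{8/C}.$$

So $C=\max\{4,72C_0^2\}$ suffices. If $x\le1$, then $\lambda\mu\ge C\lambda\kappa\ge C(\ln2)\sqrt L$, and the error $C_0\sqrt L$ is also at most $\lambda\mu/3$. □

In particular, take $\lambda=\epsilon$. Every $\theta$-frequent noun has sample frequency above $(1-\epsilon/2)\theta$, and every noun with $f_w<(1-\epsilon)\theta$ has sample frequency below that value. These are the two frequent-noun requirements of [Palguna *et al.*, 2015].

## 5 Sampling for Sentiment Restoration

We can now state the main result.

**Theorem 2.** *Let $L\ge1$ and $\theta,\lambda\in(0,1]$, and let $C$ be the constant of Corollary 1. If*

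$$K\ \ge\ C\,\frac{\ln(1+\lambda\sqrt L)}{\theta\lambda^2},$$

*then the sample of Theorem 1 restores sentiment for every stream, every $N\ge K$ and every outcome of the random choices.*

*Proof.* Let $w$ be $\theta$-frequent. By Corollary 1, the frequencies of $w$ and of each $(w,\sigma)$ change by at most $\lambda f_w/3$. Thus $f_w^S\ge2f_w/3>0$, and

$$\big|f^S_{(w,\sigma)}-f_{\sigma|w}f^S_w\big|\le\big|f^S_{(w,\sigma)}-f_{(w,\sigma)}\big|+f_{\sigma|w}\big|f_w-f_w^S\big|\le\tfrac23\lambda f_w\le\lambda f_w^S.$$

Dividing by $f^S_w$ completes the proof. □

One run serves all pairs $(\theta,\lambda)$ that satisfy the inequality. Fixing the random choices gives a deterministic algorithm with the same accuracy. If a sentiment of a $\theta$-frequent noun leads all others by more than $2\lambda$, then it is also dominant in the sample.

Restoration constrains only ratios of counts, so a sample could conceivably save space by distorting the counts themselves. The next theorem shows that this does not help in the worst case.

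**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for all $L\ge1$, $\theta\in(0,1/2]$ and $\lambda\in(0,1]$, there is a universe in which every sample that restores sentiment has size at least*

$$c_1\,\frac{\ln(1+\lambda\sqrt L)}{\theta\lambda^2}.$$

*Proof.* See Appendix 8.5. □

Uniform sampling does not reach this size.

**Theorem 4.** *There is an absolute constant $c_2>0$ such that, for all $L\ge1$, $\theta\in(0,1/2]$, $\lambda\in(0,1/16]$ and $h\in(0,1/100]$, there is a universe with the following property. If $K$ uniform draws with replacement restore sentiment with probability at least $1-h$, then*

$$K\ge c_2\,\frac{\ln(L/(\theta h))}{\theta\lambda^2}.$$

*Proof.* See Appendix 8.6. □

## 6 Comparison of the Bounds

Table 1: Sample sizes sufficient for sentiment restoration, up to constant factors.

| Method | Sample size $K$ | Failure probability | Tweets stored |
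|---|---|---|---|
| Uniform draws [Palguna *et al.*, 2015] | $\ln(L/(\theta h))/(\theta\lambda^2)$ | $h$ | $K$ |
| Offline balancing [Guo *et al.*, 2026a; Ercan, 2026] | $\sqrt L/(\theta\lambda)$ | $0$ | $N$ |
| Theorem 2 | $\ln(1+\lambda\sqrt L)/(\theta\lambda^2)$ | $0$ | $5K+6$ |

The last bound is never of larger order than the other two. It improves on the first by the factor $\ln(L/(\theta h))/\ln(1+\lambda\sqrt L)$, which is unbounded as any one of $\theta$, $\lambda$ and $h$ tends to zero. It improves on the second by the factor $\lambda\sqrt L/\ln(1+\lambda\sqrt L)$. It beats both by unbounded factors when, for example, $\lambda=(\ln L)/\sqrt L$ and $L\to\infty$.

Two costs should be kept in mind. First, our sampler needs the sentiment of every arriving Tweet, while uniform sampling needs it only for the sampled ones. The saving is in the size of the sample that is kept, distributed or read. Second, we have not optimized the constants, and at moderate parameter values (1) is numerically smaller. We report no experiments.

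## 7 Conclusion

For $\theta\le1/2$, the worst-case size of the smallest sample that restores sentiment is $\Theta(\ln(1+\lambda\sqrt L)/(\theta\lambda^2))$. This size can be reached in one pass, with equal inclusion probabilities, no possibility of failure, and a stored state proportional to the sample. Theorem 1 uses only that each record has at most $2L$ features, so it applies to other streams of short records. We have not addressed practical constants, an analysis in finite precision, or polynomial-time extraction at the optimal size for $\lambda>1/\sqrt L$.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 1

Put $q_r=\Delta_r^2/c$ and $\xi_r=q_r/v_r$, so that $g_r=v_r(e^{\xi_r}-1)$. Define

$$\omega(\xi)=(1+\xi)e^\xi,\qquad \zeta(\xi)=1+(\xi-1)e^\xi .$$

For $\xi\ge0$ we have

$$0\le\zeta(\xi)\le\xi(e^\xi-1),\qquad 1+\zeta(\xi)\ge\omega(\xi)/3.\tag{5}$$

The last inequality is equivalent to $6+(2\xi-4)e^\xi\ge0$, and the left side has minimum $6-2e>0$. As a function of $(q,v)$, the quantity $g=v(e^{q/v}-1)$ has partial derivatives $e^\xi$ and $-\zeta(\xi)$. In particular, it is nonincreasing in $v$.

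**Choice of direction.** Let $F$ be the set of Tweets with fractional weight, and let $n=|F|$. For $z\in\mathbb R^F$, extended by zero to $R$, write

$$\alpha_r=\sum_{i\in R_r}z_i,\qquad\beta_r=\sum_{i\in R_r}y_iz_i,\qquad\gamma_r=\sum_{i\in R_r}z_i^2 .$$

Call $r$ *hot* if $g_r\ge2L$. Since $\sum_rg_r\le2L\|y\|_2^2\le2LK$, at most $K$ features are hot. Let $W\subseteq\mathbb R^F$ be defined by

$$\textstyle\sum_i z_i=0,\qquad\langle y,z\rangle=0,\qquad\langle\nabla_y\Phi,z\rangle=0,\qquad\alpha_r=\beta_r=0\ \text{ for hot } r.$$

Then $\dim W\ge n-2K-3\ge n/2$.

With $\omega_r=\omega(\xi_r)$ evaluated at the current state, consider the quadratic forms

$$P(z)=\sum_r\omega_r(\alpha_r^2+2\beta_r^2),\qquad Q(z)=\sum_r\omega_r\gamma_r .$$

The form $Q$ is diagonal and positive definite, because every Tweet has a feature. The form $P$ is positive semidefinite, and each of its diagonal entries is at most three times the corresponding entry of $Q$. So the values of $P$ on any $Q$-orthonormal basis of $\mathbb R^F$ sum to at most $3n$.

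Compute a $Q$-orthonormal basis of $W$. It extends to such a basis of $\mathbb R^F$, so one of its members satisfies $P(z)\le6Q(z)$. Take this member and rescale it to $\|z\|_1=1$. All of this is linear algebra and takes polynomial time.

**First derivatives.** Consider $y+\tau z$ on the interval of $\tau$ allowed in the lemma. Primes denote derivatives in $\tau$, and $\alpha,\beta,\gamma$ keep their values from $\tau=0$. We omit the index $r$. We have $|\alpha|\le1$, $\gamma\le1$ and

$$q'=\frac{2\Delta\alpha}{c},\qquad q''=\frac{2\alpha^2}{c},\qquad v'=2(\beta+\tau\gamma),\qquad v''=2\gamma .$$

Also $|v'|\le2$, because the weights stay in $[0,1]$.

At $\tau=0$, the inequalities $g\le4L$ and $v\ge1$ give $\xi\le\Lambda-1$. As long as $\xi\le\Lambda$, we have $\xi/v\le1/c$, and therefore

$$\frac{|q'|}{v}\le2\sqrt{\frac{\xi}{cv}}\le\frac2c,\qquad|\xi'|=\frac{|q'-\xi v'|}{v}\le\frac4c=0.02 .$$

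Hence $\xi\le\Lambda$ on the whole interval, and these bounds hold throughout. Since $|(\ln\omega(\xi))'|\le2|\xi'|$, the value $\omega(\xi_r)$ stays between $0.9\,\omega_r$ and $1.1\,\omega_r$.

**The constraints $g_r\le4L$.** If $r$ is hot, then $\Delta_r$ is constant and $v_r$ changes by $\tau^2\gamma_r\ge0$. So $g_r$ does not exceed its initial value.

For the other features we use $e^\xi=1+g/v$, the bound $|q'|\le2\sqrt{q/c}\le2\sqrt{g/c}$, and the bound $\zeta(\xi)\le\xi g/v\le g/c$ from (5). They give

$$|g'|\le e^\xi|q'|+\zeta(\xi)|v'|\le2\sqrt{g/c}+\frac{4g}{c}\le\frac{1+g}{10}.$$

Thus $1+g\le e^{0.1}(1+2L)\le1+4L$ on the interval.

**The constraint $\Phi\le0$.** Differentiating twice gives

$$g''=e^\xi q''+\frac{e^\xi}{v}(q'-\xi v')^2-\zeta(\xi)v''.$$

We have $q'^2/v=4\xi\alpha^2/c$. Using $\xi/v\le1/c$, we also have $\xi^2v'^2/v\le4\xi(2\beta^2+2\gamma)/c$. Together with $(q'-\xi v')^2\le2q'^2+2\xi^2v'^2$, these yield

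$$g''\le\frac8c\,\omega(\xi)\,(\alpha^2+2\beta^2+2\gamma)-2\zeta(\xi)\gamma .$$

Each Tweet has at most $2L$ features. So the second derivative of $2L\|y+\tau z\|_2^2$, which equals $4L\|z\|_2^2$, is at least $2\sum_r\gamma_r$. Summing over $r$ and applying (5), we obtain

$$\Phi''\le1.1\cdot\frac8c\big(P(z)+2Q(z)\big)-0.9\cdot\frac23\,Q(z)\le(0.352-0.6)\,Q(z)\le0 .$$

Since $\Phi'(0)=0$, it follows that $\Phi(\tau)\le\Phi(0)\le0$. This proves Lemma 1.

### 8.2 Proof of Lemma 2

**The invariant.** Initially every $\Delta_r$ is zero, so (3) holds.

In Step 1, let $a=t/(t+1)$. The weights remain in $[0,1]$ and still sum to $K$. The new Tweet contributes equally to the two terms of $\Delta_r$, so $\Delta_r$ becomes $a\Delta_r$. Each $v_r$, and also $\|y\|_2^2$, becomes at least $a^2$ times its old value. Replacing $(\Delta_r,v_r)$ by $(a\Delta_r,a^2v_r)$ multiplies $g_r$ by $a^2$, and $g_r$ is nonincreasing in $v_r$. So the new values of $g_r$ and $\Phi$ are at most $a^2$ times the old ones, and (3) is preserved.

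Step 2 preserves (3) by Lemma 1. In Step 3, an orphan has $\Delta_r=-Kn_r/t$ and $v_r=c\Lambda$, so lowering its counter lowers $g_r$.

**Storage and time.** When Step 2 ends, at most $4K+5$ weights are fractional and at most $K$ equal $1$. So at most $5K+6$ Tweets are held after the next insertion. They account for at most $2L(5K+6)$ counters, and at that moment there are at most $2LK$ orphans. Steps 2 and 3 create no counters. This gives the storage bounds.

A move with $|\tau|<1$ makes a fractional weight integral, which happens at most $5K+6$ times per arrival. A move with $|\tau|=1$ increases $\|y\|_2^2$ by $\|z\|_2^2\ge1/(5K+6)$. No move decreases $\|y\|_2^2$, and this quantity is at most $K$. So Step 2 makes $O(K^2)$ moves. Each round of Step 3 removes a counter. The time per arrival is therefore polynomial.

**Accuracy.** In $N$ arrivals the counters receive at most $2LN$ increments. Each round of pruning subtracts the same amount from more than $2LK$ counters. These amounts therefore sum to at most $N/K$. Hence $0\le K_r-n_r\le N/K$, and

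$$|s_r-Kf_r|\le1+|\Delta_r|.$$

The inequality $g_r\le4L$ is equivalent to $|\Delta_r|\le\sqrt c\,b(v_r)$. Since $v_r\le c(s_r+\Lambda)$, (2) gives (4).

**Expected weights.** Every move in Step 2 has conditional mean zero, and the number of moves is bounded. Step 1 changes an expected weight of $K/t$ into $K/(t+1)$, which is also the weight of the new Tweet. Induction on $t$ completes the proof of Lemma 2.

### 8.3 Proof of Lemma 3

We use two published results.

- [Karingula and Lovett, 2026, Lemma 1.4]: Let $\nu$ be a finitely supported distribution on $\mathbb R^n$, and let $u_1,\dots,u_k\in\mathbb R^n$. Suppose that, for each $i$, the total variation distance between $\nu$ and its translate by $6u_i$ is at most $1/3$. Then there are signs $\chi_i$ such that the mean of $\nu$ plus $\sum_i\chi_iu_i$ lies in the convex hull of the support of $\nu$.
- [Prékopa, 1973]: Every marginal of a log-concave function is log-concave.

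Discard the zero rows of $A$, and denote the other rows by $A_r\in\mathbb R^n$. Put $\eta=21$ and $\ell_r=\sqrt2\,\eta\,b(d_r)$. Define

$$\phi_r(u)=\begin{cases}1,&|u|\le\ell_r,\\ \cos^2\!\big(\pi(|u|-\ell_r)/(2\ell_r)\big),&\ell_r<|u|<2\ell_r,\\0,&|u|\ge2\ell_r.\end{cases}$$

This function is even, log-concave and continuously differentiable. Let $\psi_r=-\ln\phi_r$. Then $\psi_r''\phi_r$ equals $\pi^2/(2\ell_r^2)$ for $\ell_r<|u|<2\ell_r$, and equals $0$ for $|u|<\ell_r$.

Let $\rho$ be the probability density proportional to

$$\exp\!\big(-\|x\|_2^2/(2\eta^2)\big)\prod_r\phi_r(\langle A_r,x\rangle).$$

Fix $r$. Draw $X$ from the density obtained by omitting the factor $\phi_r$, and let $Y=\langle A_r,X\rangle$. Then

$$\mathbb E_\rho\,\psi_r''(\langle A_r,x\rangle)=\frac{\pi^2}{2\ell_r^2}\,\frac{\mathbb P\{\ell_r<|Y|<2\ell_r\}}{\mathbb E\,\phi_r(Y)}\le\frac{\pi^2}{2\ell_r^2}\,\frac{\mathbb P\{\ell_r<|Y|<2\ell_r\}}{\mathbb P\{|Y|\le\ell_r\}}.\tag{6}$$

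Integrate over the hyperplanes orthogonal to $A_r$. By Prékopa's theorem, the density of $Y$ is the $N(0,\eta^2d_r)$ density multiplied by an even log-concave function. Such a function is nonincreasing in $|u|$. This has two consequences. First, the last ratio in (6) is at most $1$. Second, $|Y|$ is stochastically smaller than the absolute value of that Gaussian, so

$$\mathbb P\{|Y|>\ell_r\}\le\exp\!\big(-\ell_r^2/(2\eta^2d_r)\big)=\frac{d_r}{d_r+4L}.$$

The last ratio in (6) is thus at most $\min\{d_r,4L\}/(4L)$. By (2),

$$\mathbb E_\rho\,\psi_r''(\langle A_r,x\rangle)\le\frac{\pi^2}{16(\ln2)\,\eta^2L}\le\frac1{\eta^2L}.$$

Write $\rho=e^{-V}$ where $\rho>0$. On each line parallel to the $i$th axis, $\rho$ is positive on an interval, and $\partial_i\rho$ tends to zero at both ends of it. Integration by parts gives

$$\mathbb E_\rho(\partial_iV)^2=\mathbb E_\rho\,\partial_i^2V\le\frac1{\eta^2}+\frac{4L}{\eta^2L}=\frac5{\eta^2}.$$

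By Cauchy–Schwarz, $\int|\partial_i\rho|\le\sqrt5/\eta$. So translating $\rho$ by $6$ along any axis moves it by at most $3\sqrt5/21<1/3$ in total variation.

Condition $\rho$ on a centered cube large enough that these distances stay below $1/3$. Then round each coordinate to the nearest multiple of $1/m$, for a large integer $m$. Rounding commutes with the translations and does not increase total variation distance. The resulting distribution $\nu$ is finitely supported and symmetric, so it has mean zero. For large $m$, its support satisfies

$$|\langle A_r,x\rangle|\le2\ell_r+d_r/m\le60\,b(d_r)\qquad\text{for all } r,$$

because $42\sqrt2<60$. These inequalities also hold on the convex hull of the support. Applying the lemma of Karingula and Lovett to the standard basis vectors proves Lemma 3.

### 8.4 Proof of Theorem 1

Let $J=\lceil\log_2(5K+6)\rceil$. Order the stored Tweets, let $H_i=y_1+\dots+y_i$, and draw $U$ uniformly from $[0,1)$. Set

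$$y_i^{(J)}=2^{-J}\big(\lfloor2^JH_i+U\rfloor-\lfloor2^JH_{i-1}+U\rfloor\big).$$

This rounds each weight to an adjacent multiple of $2^{-J}$. It preserves the mean of each weight and the total $K$, and it changes each $s_r$ by at most $1$.

For $j=J,\dots,1$, we pass from $y^{(j)}$ to $y^{(j-1)}$ as follows. Write $s_r^{(j)}=\sum_{i\in R_r}y_i^{(j)}$. The number of Tweets for which $2^jy_i^{(j)}$ is odd is even, because $2^jK$ is even. Pair these Tweets. Form a matrix with one column for each pair $(i,i')$, equal to the difference of their feature indicator vectors. Each column has at most $4L$ nonzero entries, and row $r$ has at most $2^js_r^{(j)}$.

Take the signs given by Lemma 3, and multiply them all by one fair random sign. If the pair $(i,i')$ has sign $\chi$, add $2^{-j}\chi$ to the weight of $i$ and subtract it from the weight of $i'$. The new weights are multiples of $2^{-(j-1)}$ in $[0,1]$, with the same means and the same total. By (2),

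$$|s_r^{(j-1)}-s_r^{(j)}|\le60\cdot2^{-j}\,b(2^js_r^{(j)})\le60\cdot2^{-j/2}\,b(s_r^{(j)}).\tag{7}$$

The vector $y^{(0)}$ is the indicator of a set $S$ of $K$ Tweets. By Lemma 2, each Tweet lies in $S$ with probability $K/N$.

Fix $r$. Put $\mu=Kf_r$ and $M=\Lambda+\max\{s_r,s_r^{(J)},\dots,s_r^{(0)}\}$. By (4), (7) and $60\sum_{j\ge1}2^{-j/2}<145$, each number in this maximum differs from $\mu$ by at most

$$2+345\,b(M)\le350\,b(M).$$

Consequently

$$M\le\mu+\Lambda+350\sqrt{\Lambda M}\le\mu+\Lambda+\frac M2+\frac{350^2\Lambda}{2},$$

which gives $M\le351^2(\mu+\Lambda)$. Since $K_r^S=s_r^{(0)}$, we conclude from (2) that

$$|K_r^S-\mu|\le350\cdot351\,b(\mu+\Lambda).$$

The signs can be found by exhaustive search in time $2^{O(K)}\mathrm{poly}(L)$.

For the polynomial-time version we use [Guo *et al.*, 2026b]. Given a matrix whose columns have Euclidean norm at most $1$, their deterministic algorithm finds signs with discrepancy at most $8272$, in polynomial time in the unit-cost real-RAM model. Our columns have norm at most $2\sqrt L$, so (7) is replaced by the bound $16544\cdot2^{-j}\sqrt L$. The right-hand side of (4) is at most $1+400\sqrt L$. Summing these errors shows that $C_0=350\cdot351$ serves in both versions. This proves Theorem 1.

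### 8.5 Proof of Theorem 3

We first record a tail bound. Let $Y_k$ be a sum of $k$ independent fair signs. Since $\mathbb EY_k^4\le3k^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P\{Y_k\ge\sqrt k/2\}\ge3/32>1/11$. Splitting the signs into $u$ nearly equal groups yields

$$\mathbb P\Big\{Y_k\ge\tfrac u2\sqrt{\lfloor k/u\rfloor}\Big\}\ge11^{-u}\qquad(1\le u\le k).\tag{8}$$

It suffices to build a *block* of Tweets in which every noun has frequency at least $1/2$ and every restoring sample has size $\Omega(\kappa)$. Indeed, take $B=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$ copies of the block with disjoint vocabularies. Every noun is then $\theta$-frequent, and a restoring sample needs $\Omega(\kappa)$ members from each copy.

**The case $\lambda>1/200$.** Let $u=1+\lfloor\log_4L\rfloor$. Take $2u$ Tweets, and for each subset of $u$ of them create a noun that occurs exactly in that subset. Each Tweet has $\binom{2u-1}{u-1}\le4^{u-1}\le L$ nouns. A sample of size at most $u$ misses some noun. Since $\kappa=O(\ln(1+\sqrt L))=O(u)$, this case is complete.

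From now on, assume $\lambda\le1/200$.

**A set system.** Let $u,q\ge1$ and $m\ge55^uq$ be integers, and let $X$ be a set of size $2uq$. We claim that there are subsets $W_1,\dots,W_m$ of $X$ with the following property. For every nonempty multiset of at most $uq$ elements of $X$, the proportion of its members in some $W_j$ differs from $|W_j|/|X|$ by at least $1/(8\sqrt q)$.

Fix such a multiset. Let $z_x$ be the proportion of its members equal to $x$, minus $1/|X|$. The $z_x$ sum to zero, and at least $uq$ of them equal $-1/(2uq)$. So, for a uniformly random subset $W$, the sum $\sum_{x\in W}z_x$ is distributed as $Y_{uq}/(4uq)$ plus an independent symmetric variable. By (8), it is at least $1/(8\sqrt q)$ with probability at least $11^{-u}/2$.

There are at most $\binom{3uq}{uq}\le8^{uq}$ multisets to consider. So $m$ independent random subsets fail to have the property with probability at most

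$$8^{uq}\exp(-m\,11^{-u}/2)\le8^{uq}\exp(-5uq/2)<1 .$$

This proves the claim.

**The block.** Suppose also that $q\le(200\lambda)^{-2}$ and $m\le L-1$. Choose a rational $\delta$ with $160\lambda\sqrt q<\delta\le200\lambda\sqrt q$, so that $\delta\le1$. Put $W_0=X$ and $\mu_j=|W_j|/|X|$.

Choose a positive integer $Z$ for which $\delta Z/|X|$ is an integer. The block has $Z$ negative Tweets, each containing all the nouns $w_0,\dots,w_m$. For each $x\in X$, it also has $\delta Z/|X|$ positive Tweets, containing those $w_j$ with $x\in W_j$. Every noun has frequency at least $1/2$. The conditional frequency of positive sentiment for $w_j$ is $\delta\mu_j/(1+\delta\mu_j)\le1/2$.

Suppose a restoring sample has $a$ negative members, and $p_j$ positive members containing $w_j$. Then $p_j/(a+p_j)\le0.505$, so $a>0$. The map $x\mapsto x/(1-x)$ is $5$-Lipschitz on $[0,0.505]$, and hence

$$|p_j/a-\delta\mu_j|\le5\lambda\qquad(0\le j\le m).$$

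For $j=0$ this gives $\delta a/2\le p_0\le2\delta a$. It follows that

$$\left|\frac{p_j}{p_0}-\mu_j\right|\le\frac{10\lambda a}{p_0}\le\frac{20\lambda}{\delta}<\frac1{8\sqrt q}\qquad(1\le j\le m).$$

The positive members define a nonempty multiset of $p_0$ elements of $X$. By the claim, $p_0>uq$. Therefore

$$a\ge\frac{p_0}{2\delta}\ge\frac{u\sqrt q}{400\lambda}.\tag{9}$$

**Choice of parameters.** Note that $\kappa\le\sqrt L/\lambda$. If $L\le55$, use the same block with $u=q=1$ and $m=0$. The claim is not needed, because $p_0\ge1$ already gives (9). So $a=\Omega(\kappa)$.

If $L\ge56$, take

$$m=L-1,\qquad q=\Big\lfloor\min\Big\{(200\lambda)^{-2},\frac{L-1}{55}\Big\}\Big\rfloor\ge1,\qquad u=\Big\lfloor\log_{55}\frac{L-1}{q}\Big\rfloor\ge1 .$$

If the second term attains the minimum, then $q\ge(L-1)/110$, and (9) gives $a=\Omega(\sqrt L/\lambda)$. Otherwise $\sqrt q\ge1/(300\lambda)$ and

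$$(L-1)/q\ge\max\{55,\lambda^2L\}\ge1+\lambda\sqrt L .$$

Then $u\ge\frac12\log_{55}(1+\lambda\sqrt L)$, and (9) again gives $a=\Omega(\kappa)$. This proves Theorem 3.

### 8.6 Proof of Theorem 4

Take $B=\lfloor1/(2\theta)\rfloor$ blocks with disjoint vocabularies of $L$ nouns each. For every subset of its vocabulary, a block has one positive and one negative Tweet with exactly those nouns. All $LB$ nouns are $\theta$-frequent, and each has an evenly split sentiment distribution.

Condition on the block and the sentiment of every draw. Each noun of a block now occurs in each draw from that block independently with probability $1/2$. So the events that the different nouns are restored are conditionally independent. At least $B/2$ blocks receive at most $2K/B\le8\theta K$ draws each.

Consider a noun in such a block, and let $k$ be the number of draws from the block. If $k=0$, the noun is not restored. Otherwise, its positive count minus its negative count is distributed as a constant plus $Y_k/2$. Restoration requires this difference to be at most $2\lambda k$ in absolute value. By symmetry, the noun fails with probability at least $\mathbb P\{Y_k>4\lambda k\}$.

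Apply (8) with $u=\lceil256\lambda^2k\rceil\le k$. Since

$$\tfrac u2\sqrt{\lfloor k/u\rfloor}\ge\sqrt{uk/8}>4\lambda k,$$

the noun fails with probability at least $p=11^{-1-2048\lambda^2\theta K}$.

The sample therefore restores sentiment with probability at most $\exp(-pLB/2)\le\exp(-pL/(8\theta))$. If this is at least $1-h\ge e^{-2h}$, then

$$11^{2048\lambda^2\theta K}\ge\frac{L}{176\,\theta h}\ge\Big(\frac{L}{\theta h}\Big)^{1/50},$$

where the last step uses $L/(\theta h)\ge200$. Taking logarithms proves Theorem 4.

## References

[Bagchi *et al.*, 2007] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 3(2), 2007.

[Bansal *et al.*, 2022] N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. In *APPROX/RANDOM*, 2022.

[Beck and Fiala, 1981] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

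[Brönnimann *et al.*, 2003] H. Brönnimann, B. Chen, M. Dash, P. Haas, and P. Scheuermann. Efficient data reduction with EASE. In *KDD*, 2003.

[Chakaravarthy *et al.*, 2009] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, pages 276–283, 2009.

[Chao, 1982] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3), 1982.

[Chauvet and Tillé, 2006] G. Chauvet and Y. Tillé. A fast algorithm for balanced sampling. *Computational Statistics*, 21, 2006.

[Cohen *et al.*, 2011] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling: Flexible and accurate summarization. arXiv:1102.5146, 2011.

[Deville and Tillé, 2004] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91(4), 2004.

[Ercan, 2026] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

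[Guo *et al.*, 2026a] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[Guo *et al.*, 2026b] S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

[Karingula and Lovett, 2026] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

[Klein and Young, 2015] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

[Li *et al.*, 2001] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

[Lovász *et al.*, 1986] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 1986.

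[Misra and Gries, 1982] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.

[Palguna *et al.*, 2015] D. Palguna, V. Joshi, V. Chakaravarthy, R. Kothari, and L. V. Subramaniam. Analysis of sampling algorithms for Twitter. In *IJCAI*, 2015.

[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[Riondato and Upfal, 2012] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. In *ECML PKDD*, pages 25–41, 2012.

[Smirnov, 2026] G. Smirnov. Optimal discrepancy for triangles. arXiv:2610.00375, 2026.

[Smirnov and Vershynin, 2026] G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

[Spencer, 1985] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2):679–706, 1985.

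[Vitter, 1985] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.

[Wang *et al.*, 2026] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.
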